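# Invertibility of the Exponential Spatiotemporal GARCH Model on Large Directed and Undirected Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the latent volatility in the spatiotemporal E-GARCH model can be recovered from the returns when the parameters, the network and the initial values are known. We consider random networks with $n\to\infty$ nodes and a fixed number of periods. The contemporaneous spillover is scaled to have a non-degenerate variance, and $\beta$ denotes its strength. First, we prove a lower bound for a uniformly random undirected network, normal innovations and no spatial GARCH term. For every sufficiently small $\beta>0$, each estimator of the current log-volatility has an asymptotic mean squared error per node of at least $\exp(-C\beta^{-4})$, on average over the network. Second, we show that this obstruction disappears on directed networks with independent links, whose mean degree is at most $n/2$ and grows faster than $\ln n$. There the minimal error tends to zero for every $\beta>0$, however large. This holds for a class of symmetric log-concave innovations that includes the normal law, and a spatial GARCH term with diffuse weights is allowed.

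*Keywords:* E-GARCH models, invertibility, random networks, reciprocal spillovers.

## 1 Introduction

Volatility is latent, so a volatility model is useful only to the extent that the returns determine it. The issue is delicate for the E-GARCH model of Nelson (1991), whose recursion is driven by unobserved innovations. For time series, invertibility is usually obtained from contraction conditions (Straumann and Mikosch, 2006; Wintenberger, 2013).

Meli Chrisko, Otto and Schmid (2025) proposed a spatiotemporal E-GARCH model in which the volatility of an asset also responds to the current innovations of its neighbours (see also Meli Chrisko et al., 2026). Recovering the innovations then requires solving $n$ simultaneous non-linear equations in each period. Their Theorem 2.3 asserts that this system can be inverted if its Jacobian is almost surely non-singular, and their likelihood rests on this assertion. The argument is only local, and Section 2.1 gives a two-node counterexample. The substantial question is whether invertibility survives approximately on large networks, where each single link is weak.

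This paper shows that the answer depends on reciprocity. On a uniformly random undirected network with normal innovations and no spatial GARCH term, every sufficiently weak non-degenerate spillover leaves an error per node that no method can remove. On a directed network with the same link probability and independent links, the error vanishes at every fixed spillover strength, and no contraction condition is needed. To our knowledge, neither statement was known.

Related random systems have been studied in statistical physics. Their roots have been counted by Wainrib and Touboul (2013), Fyodorov and Khoruzhenko (2016) and Ros et al. (2023), partly by non-rigorous methods. Counting roots does not decide whether the true one can be identified. Recovery of a planted signal was analysed by Fyodorov (2019) with the replica method, and rigorously by Barbier et al. (2019) for generalised linear models. These models do not cover ours, in which the $i$-th unknown also enters the $i$-th equation directly. Our proofs borrow the entropy formula for non-injective maps (Geiger and Kubin, 2016), the first-moment method for planted problems (see Zdeborová and Krzakala, 2016) and the Bhattacharyya weighting of coding theory.

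Section 2 specifies the setting. Section 2.1 states the two main theorems, and Section 2.2 draws a consequence for the likelihood. Section 3 concludes. All proofs are in the Appendix.

## 2 Model Specification

For $t\ge1$, the returns at the $n$ nodes are $Y_t=\operatorname{diag}(h_t)^{1/2}\varepsilon_t$, where

$$\ln h_t=\alpha_1+\rho_0W_1g(\varepsilon_t)+\rho_1g(\varepsilon_{t-1})+\lambda_0W_2\ln h_t+\lambda_1\ln h_{t-1}.\tag{2.1}$$

Scalar functions act element-wise. The entries of the vectors $\varepsilon_t$ are independent and identically distributed with mean zero and variance one. Moreover, $g(e)=\Theta e+|e|-\mu$, where $|\Theta|<1$ and $\mu$ is the mean absolute innovation. The initial values $\varepsilon_0,h_0$ and all parameters are known. The parameters $\Theta,\rho_1,\lambda_0,\lambda_1$ do not depend on $n$.

The adjacency matrix $A$ has zero diagonal and is independent of the innovations. In the *directed* case, its off-diagonal entries are independent Bernoulli variables with mean $q=q_n\le1/2$. In the *undirected* case, this holds above the diagonal and $A=A^\top$. We put

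$$W_1=\frac{A}{nq},\qquad \rho_0=2\beta\sqrt{\frac{nq}{1-q}},\qquad \beta>0\text{ fixed}.\tag{2.2}$$

Each entry of $\rho_0W_1g(\varepsilon_t)$ then has asymptotic variance $4\beta^2\operatorname{Var}(g)/(1-q)$. Thus, (2.2) is the scale on which the spillover neither vanishes nor explodes.

The smallest mean squared error per node that an estimator of the current log-volatility can attain is

$$R_{n,t}=\frac1n\,E\big\|\ln h_t-E(\ln h_t\mid A,Y_1,\dots,Y_t)\big\|^2 .$$

The outer expectation includes the network. Exact invertibility would give $R_{n,t}=0$.

### 2.1 Properties of the model

The determinant in the inversion theorem of Meli Chrisko et al. (2025) is, on each orthant, a polynomial with constant term one. Their condition therefore holds whenever the innovations have a density.

Now take two nodes joined by a link of weight one, with $\rho_0=2$ and $\Theta=\lambda_0=0$. Writing $x=|\varepsilon_t|$, the vector $\ln|Y_t|$ equals $(\ln x_1+x_2,\ \ln x_2+x_1)$ up to terms determined by the past. The points $(\ln2,2\ln2)$ and $(2\ln2,\ln2)$ have the same image, and the Jacobian is non-singular at both. Hence injectivity fails with positive probability.

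This example uses one strong link. The following theorem shows that the loss persists when every link is negligible.

**Theorem 2.1.** *Suppose that the network is undirected with $q=1/2$, the innovations are standard normal, and $\lambda_0=0$. There are $\beta_0,C>0$, depending only on $\Theta$, such that for all $0<\beta<\beta_0$, all $\alpha_1,\rho_1,\lambda_1$ and every $t\ge1$,*

$$\liminf_{n\to\infty}R_{n,t}\ \ge\ \exp(-C\beta^{-4}).$$

The intuition is as follows. Let $G$ be the centred adjacency matrix, scaled to have entries of variance $1/n$. A larger shock $x_i$ raises the volatility of the neighbours of node $i$. Given their returns, their innovations must then be smaller, and this feeds back to node $i$. Its equation effectively contains

$$\ln x_i-\gamma x_i,\qquad \gamma\approx\mu\beta^2\sum_jG_{ij}G_{ji}.$$

The second summand is the reaction term of Thouless, Anderson and Palmer (1977). On an undirected network the sum equals one, so the function folds at $x_i=1/\gamma$ and shocks on either side are confused.

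On a directed network the sum tends to zero. This alone does not give recovery. The derivative of the natural iteration $\ln x\leftarrow y-\beta Gx$ multiplies the mean square of a fixed perturbation by $\beta^2(1+\Theta^2)$, so it is not a contraction for large $\beta$. Nevertheless, recovery has no threshold.

**Theorem 2.2.** *Suppose that the network is directed, with $q\le1/2$ and $nq/\ln n\to\infty$. Assume that*

*a) the innovations have a positive, symmetric, log-concave density $f_\varepsilon$ with $|(\ln f_\varepsilon)'(e)|\le C(1+|e|)$ almost everywhere;*

*b) $|\lambda_0|<1$, and $W_2$ is a function of $A$ with absolute row sums at most one and $E\|W_2\|_F^2=o(n)$.*

*Then $R_{n,t}\to0$ for every $\beta>0$, all $\alpha_1,\rho_1,\lambda_1$ and every fixed $t\ge1$. The same holds if $W_1$ is the row-standardised version of $A$.*

Condition a) covers the normal, Laplace and logistic laws. Condition b) holds if $W_2$ is zero or the row-standardised version of $A$. In particular, both theorems apply to the same parameters and the same link probability. The two settings then differ only in whether $A_{ji}$ equals $A_{ij}$ or is independent of it.

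The estimator behind Theorem 2.2 selects an approximate root that resembles a sample from the innovation law. Its success at all strengths comes from an integral inequality on the curve $x\mapsto(\ln x,x)$, given in Lemma A.3.

### 2.2 Parameter estimation

The likelihood of Meli Chrisko et al. (2025) is the innovation density at one root, divided by the absolute Jacobian determinant. Let $l_T$ be this expression at the true parameters and the true innovations. Let $l_T^*$ be the actual density of $(Y_1,\dots,Y_T)$ given $A$, evaluated at the data. Under invertibility the two would coincide.

**Proposition 2.3.** *Under the assumptions of Theorem 2.1, for $0<\beta<\beta_0$ and every $T\ge1$,*

$$\liminf_{n\to\infty}\frac1nE(\ln l_T^*-\ln l_T)\ \ge\ \exp(-C\beta^{-4}).$$

Thus, even a solver that always returned the true root would miss the log-likelihood by an amount at least proportional to $n$. This is a statement about the value of the likelihood, and it does not locate its maximiser.

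## 3 Conclusion and directions for future research

Invertibility of the spatiotemporal E-GARCH model cannot be restored in general by making the links weak and tolerating a vanishing error per node. On the directed random networks of Theorem 2.2, this approximate form holds at every spillover strength. Symmetry of the weight matrix can therefore decide whether the returns determine the volatility.

Several questions remain. The constant in Theorem 2.1 is very small, and our proof does not cover large $\beta$ or sparse undirected networks. The estimator in Theorem 2.2 is defined by a global search, and we do not know whether it can be computed efficiently. Horizons that grow with $n$ are also left open.

## Appendix: Proofs

### A.1 Notation and tools

We write $\|u\|_n^2=n^{-1}\sum_iu_i^2$, and "whp" means with probability tending to one as $n\to\infty$. Fix a period and drop its index. The signs of the innovations are those of the returns, so they are observed. Put

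$$x_i=|\varepsilon_i|+\Theta\varepsilon_i,\qquad v_i=\ln x_i+x_i .$$

Then $g(\varepsilon)=x-\mu\mathbf 1$ and $Ex_i=\mu$, and the ratio $x_i/|\varepsilon_i|$ is known.

Let $X$ be the inverse of $x\mapsto\ln x+x$, and let $L(u)=\ln X(u)=u-X(u)$. We have

$$X'=\frac X{1+X},\qquad L'=\frac1{1+X},\qquad X''=\frac X{(1+X)^3},\qquad 0<X(u)\le1+|u|,$$

and $X'''$ is bounded. The density $f_i$ of $v_i$ given its sign satisfies $|(\ln f_i)'|\le C(1+X)$. In the normal case, $(\ln f_i)''$ is also bounded.

For a matrix $B$, define

$$F_B(u)=L(u)+BX(u)=u+(B-I)X(u),\qquad J_B=\operatorname{diag}(1/X(u))+B.$$

Since $1/X'=1+1/X$,

$$DF_B=J_B\operatorname{diag}(X'),\qquad (DF_B)^{-1}=I-(B-I)J_B^{-1}.\tag{A.1}$$

We use four known results.

**(T1)** Let an $n\times n$ matrix have centred entries that are independent, or independent up to symmetry. If their variances are at most $1/n$ and they are bounded by $o((\ln n)^{-1/2})$, then its norm is at most $2.9$ whp (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

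**(T2)** Fix $0<\delta\le1$. Let $Z$ have at most $n$ rows, at most $\delta n$ columns and independent uniform entries $\pm n^{-1/2}$. For a deterministic diagonal $D$, whp
$$\|Z^\top DZ-n^{-1}\operatorname{tr}(D)I\|\le C\sqrt\delta\,\|D\|.$$
A symmetric matrix with such entries and order at most $\delta n$ has norm at most $C\sqrt\delta$ whp. Both bounds follow from Bernstein's inequality on a net (Vershynin, 2018, Sections 4.4 and 4.6).

**(T3)** Let $M$ be a fixed symmetric matrix of order $m$. Let $D$ be diagonal, with independent entries whose densities are at most $c$. The expected number of eigenvalues of $D+M$ in an interval of length $a$ is at most $cma$ (Wegner, 1981).

**(T4)** Let $v$ be a square-integrable discrete random vector and $N$ an independent standard normal vector. The Shannon entropy of $v$ is at most
$$\tfrac12\int_0^\infty E\|v-E(v\mid v+s^{-1/2}N)\|^2\,ds.$$
This follows from Guo et al. (2005, Theorem 2) and the lower semicontinuity of mutual information.

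### A.2 Proof of Theorem 2.1 and Proposition 2.3

Revealing all earlier innovations can only reduce the error. The current returns are then equivalent to the signs together with

$$y=F_B(v),\qquad B=\beta G+\beta n^{-1/2}\mathbf 1\mathbf 1^\top,\qquad G=n^{-1/2}(2A-\mathbf 1\mathbf 1^\top).$$

We assume $\beta\le1$. In this subsection, $C$ depends only on $\Theta$. The variables $1/x_i$ have bounded densities. Hence (T3) gives, for $J_B$ evaluated at $v$ and for every $G$,

$$E\,\#\{\text{eigenvalues of }J_B\text{ in }[-a,a]\}\le Cna.\tag{A.2}$$

In particular, the Jacobian is almost surely non-singular. By the change-of-variables formula, the conditional law of $v$ given the data is discrete. The true value has mass

$$\frac{p_v(v)}{p_y(y)\,|\det DF_B(v)|},\tag{A.3}$$

where $p_v$ and $p_y$ are the densities given $G$ and the signs.

Let $\mathcal H$ be the expectation of the entropy of this conditional law times $1\{\|G\|\le3\}$. Let $\mathcal M=E\|v-E(v\mid y,G,\text{signs})\|_n^2$. We first show that a large entropy cannot come from nearly identical roots alone.

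**Lemma A.1.** $\mathcal H\le Cn\mathcal M^{1/11}$.

*Proof.* Fix the signs and a matrix $G$ with $\|G\|\le3$. Let $\tilde v=v+s^{-1/2}N$, and let $v^\circ$ be a conditionally independent copy of $v$ given $(y,\tilde v)$. Define $N^\circ$ by $\tilde v=v^\circ+s^{-1/2}N^\circ$, and put $d=v^\circ-v=s^{-1/2}(N-N^\circ)$. By exchangeability, $Ed_i^4\le48/s^2$ and

$$m(s):=E\|v-E(v\mid y,\tilde v)\|^2=\tfrac12E\|d\|^2=s^{-1/2}E\langle d,N\rangle .$$

Since $F_B(v^\circ)=F_B(v)$, Taylor's formula gives $DF_B(v)d=-(B-I)e$ with $|e_i|\le d_i^2$. By (A.1), $d=-Me$ for the symmetric matrix

$$M=(B-I)-(B-I)J_B^{-1}(B-I).$$

For $a\ge8$, let $\Pi$ project onto the eigenvectors of $M$ whose eigenvalues exceed $a$ in modulus. Put $B_0=\beta G-I$, so that $\|B_0\|\le4$. The matrix $M$ differs from $B_0-B_0J_B^{-1}B_0$ by a matrix of rank at most two. Also, $\|M\|\le Cn(1+\|J_B^{-1}\|)$. Therefore (A.2) gives

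$$E\operatorname{rank}\Pi\le \frac{Cn}a+2P(\Pi\ne0)\le\frac{Cn}a+2\min\Big(1,\frac{Cn^2}a\Big)\le Cna^{-1/2}.$$

Now $N$ is independent of $\Pi$, and $\|(I-\Pi)d\|\le a\|e\|$. Write $\langle d,N\rangle=\langle d,\Pi N\rangle+\langle(I-\Pi)d,N\rangle$. The Cauchy–Schwarz inequality yields

$$m(s)\le Cn\,(s^{-1}a^{-1/4}+as^{-3/2}).$$

Taking $a=s^{2/5}$ gives $m(s)\le Cns^{-11/10}$ for large $s$. For the remaining $s$, this follows from $m(s)\le n/s$. By (T4), $2\mathcal H\le ns_0\mathcal M+Cns_0^{-1/10}$ for every $s_0>0$. Optimising over $s_0$ proves the lemma. ∎

**Lemma A.2.** *For all sufficiently small $\beta$, $\liminf_n\mathcal H/n\ge\exp(-C\beta^{-4})$.*

*Proof.* We reveal side information, which cannot increase the expected entropy, and compare $p_y$ in (A.3) with an explicit density.

*Step 1: side information.* Let $N_i$ be independent standard normal variables conditioned on $|N_i|\le\beta^{-3}$. Reveal $\tilde v_i=v_i+\beta^4N_i$, and put

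$$\bar x_i=X(\tilde v_i+2\beta)\in[x_i,x_i+3\beta],\qquad x_0=\frac{1-\beta^{1/4}}{\mu\beta^2},\qquad S=\{i:\bar x_i>x_0\}.$$

Let $V$ be the complement of $S$, and set $p=P(1\in S)$ and $\Delta=p^{1/30}$. For $i\in S$, also reveal $v_i+\Delta N_i'$, where the $N_i'$ are independent standard normal variables. Let $\mathcal R$ consist of $G$, the signs and all revealed variables. Given $\mathcal R$, the $v_i$ are independent.

As $\beta\to0$, we have $-\ln p\sim x_0^2/(2(1+|\Theta|)^2)$, which is of order $\beta^{-4}$. We write $K$ for any quantity depending only on $\beta$ and $\Theta$ with $\ln K=o(\beta^{-4})$. Thus $K\Delta\to0$. The normal tail formula shows that, conditionally on $i\in S$ alone, $Ex_i\le K$ and the density of $1/x_i$ is at most $K$.

Let $\hat f_i$ be the conditional density of $v_i$ computed as if $N_i$ were not truncated. It is proportional to $f_i$ times one Gaussian factor if $i\in V$, and two if $i\in S$. By the chain rule, the expected Kullback–Leibler divergence of the true conditional density from $\hat f_i$ is at most

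$$-\ln P(|\mathcal N(0,1)|\le\beta^{-3})\le\exp(-\beta^{-6}/3).\tag{A.4}$$

*Step 2: the nodes in $V$ do not fold.* Split $V$ into $V_0=\{j:\bar x_j\le\beta^{-1/2}\}$ and the remainder $V_1$. Index blocks of matrices accordingly, and put $D_0=\operatorname{diag}(\bar x_j)_{j\in V_0}$. Let $\mathcal G_0$ be the event that

$$pn/2\le|S|\le2pn,\qquad |V_1|\le\beta^{10}n,\qquad |n^{-1}\operatorname{tr}D_0-\mu|\le4\beta,$$
$$\|G_{VV}\|\le3,\qquad\|G_{11}\|\le C\beta^5,\qquad\|G_{10}D_0G_{01}\|\le\mu+5\beta .$$

Put $\mathcal G=\mathcal G_0\cap\{\|G\|\le3\}$ and $E_*Z=E(Z1_{\mathcal G})$. By the law of large numbers, (T1) and (T2), $P(\mathcal G)\to1$. On $\mathcal G_0$,

$$\operatorname{diag}(1/\bar x_j)_{j\in V}+\beta G_{VV}\succeq\beta^3I.\tag{A.5}$$

To see this, subtract $\beta^3I$. The $V_0$ block then dominates $(1-4\beta^{1/2})D_0^{-1}$. The smallest eigenvalue of its Schur complement is at least

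$$\frac{\mu\beta^2}{1-\beta^{1/4}}-C\beta^6-\beta^3-\frac{\beta^2(\mu+5\beta)}{1-4\beta^{1/2}},$$

which is positive for small $\beta$.

On $\mathcal G_0$, define

$$J=\operatorname{diag}(1/x_j)_{j\in V}+\beta G_{VV}\succeq\beta^3I,\qquad\gamma=\beta^2n^{-1}E(\operatorname{tr}J^{-1}\mid\mathcal R).$$

The matrix $J^{-1}-((J_{00})^{-1}\oplus0)$ has rank at most $|V_1|$ and norm at most $\beta^{-3}$. Moreover, $\operatorname{tr}(J_{00})^{-1}=(1+O(\beta^{1/2}))\sum_{V_0}x_j$. Hence

$$\gamma=\mu\beta^2(1+O(\beta^{1/2})),\qquad 1/\gamma>x_0+1.\tag{A.6}$$

Resampling one $x_j$ given $\mathcal R$ changes $J^{-1}$ by a rank-one matrix of norm at most $\beta^{-3}$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}(n^{-1}\operatorname{tr}J^{-1}\mid\mathcal R)\le K/n.\tag{A.7}$$

*Step 3: a comparison density.* For $j\in V$, choose a function $\bar X_j$, determined by $\tilde v_j$, that equals $X$ on $(-\infty,\tilde v_j+\beta]$ and satisfies

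$$0<\bar X_j'\le X'(\tilde v_j+2\beta),\qquad|\bar X_j''|+|\bar X_j'''|\le K.$$

A smooth cut-off of the argument of $X'$ achieves this. Define $\Phi(u)=u+(\beta G_{VV}-I)\bar X(u)$ on $\mathbb R^V$. By (A.5) and the calculation in (A.1), $\det D\Phi>0$ and $\|(D\Phi)^{-1}\|\le K$ everywhere. By Hadamard's global inverse theorem, $\Phi$ is a diffeomorphism with a $K$-Lipschitz inverse.

Put

$$\Psi(u)=\sum_{j\in V}\ln\hat f_j(u_j)-\ln\det D\Phi(u).$$

With $H=(D\Phi)^{-1}(\beta G_{VV}-I)$, the first derivatives of $\ln\det D\Phi$ are $\bar X_j''H_{jj}$. The second derivatives are $\delta_{jk}\bar X_j'''H_{jj}-\bar X_j''\bar X_k''H_{jk}H_{kj}$. The element-wise product satisfies $\|H\odot H^\top\|\le\|H\|^2$. Consequently,

$$\|\nabla\Psi(v_V)\|\le K\sqrt n,\qquad\sup_u\|\nabla^2\Psi(u)\|\le K.\tag{A.8}$$

Let $\phi=L-\gamma X$, $r=\Delta^4$ and $\hat x=E(x_S\mid\mathcal R)$. For $i\in S$, define the density

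$$k_i(z)=\int\frac{e^{-|z-\phi(w)|/r^3}}{2r^3}\,\hat f_i(w)\,dw,$$

whose logarithm is $\Delta^{-12}$-Lipschitz. For any $y\in\mathbb R^n$, put

$$u(y)=\Phi^{-1}(y_V-\beta G_{VS}\hat x),\qquad z(y)=y_S-\beta G_{SV}\bar X(u(y))-(\beta G_{SS}+\gamma I)\hat x.$$

Then $Q_0(y)=e^{\Psi(u(y))}\prod_{i\in S}k_i(z_i(y))$ is a probability density determined by $\mathcal R$.

*Step 4: expansion.* Let $y^0=F_{\beta G}(v)$, and abbreviate $u=u(y^0)$ and $z=z(y^0)$. Define

$$d=x_S-\hat x,\qquad\xi=D\Phi(v_V)^{-1}\beta G_{VS}d,\qquad\Gamma=\gamma I+\beta G_{SS}-\beta^2G_{SV}J^{-1}G_{VS}.$$

We have $\Phi(u)-\Phi(v_V)=\beta G_{VS}d$, so $\|u-v_V\|\le K\|d\|$. Now apply Taylor's formula to $\Phi(v_V+\xi)$ and $\bar X(v_V+\xi)$. Using the Lipschitz inverse and the identity $\operatorname{diag}(X'(v_V))\xi=\beta J^{-1}G_{VS}d$, we obtain on $\mathcal G$

$$\|u-v_V-\xi\|+\|z-\phi(v_S)-\Gamma d\|\le K\Big(\sum_j\xi_j^4\Big)^{1/2}.\tag{A.9}$$

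Condition on $S$, on $G_{VV}$, and on the signs and revealed variables at the nodes of $V$. These determine $\mathcal G_0$ and $\gamma$. Conditionally, the vector $v_V$, the blocks $(G_{VS},G_{SS})$ and the variables at the nodes of $S$ are independent. The $d_i$ are independent and centred. They satisfy $Ed_i^4\le C\Delta^4$, because $|x_i-X(v_i+\Delta N_i')|\le\Delta|N_i'|$.

Given also $v_V$, the matrix $G_{SV}J^{-1}G_{VS}$ has mean $n^{-1}\operatorname{tr}(J^{-1})I$. Its entries have variance at most $2n^{-2}\|J^{-1}\|_F^2\le K/n$. With (A.7), each entry of $\Gamma$ therefore has second moment at most $K/n$ on $\mathcal G_0$. Given $v_V$ and $d$, each $\xi_j$ is a Rademacher sum with variance at most $K\|d\|^2/n$. Since $\mathcal G\subset\mathcal G_0$, it follows that

$$E_*\|d\|^2\le K\Delta^2pn,\qquad E_*(\|\Gamma\|_F^2+\|\Gamma d\|^2)\le Kp^2n,\qquad E_*\sum_j\xi_j^4\le K\Delta^4p^2n.\tag{A.10}$$

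*Step 5: removing the rank-one term.* The observed vector is $y=y^0+\tau\mathbf 1$ with $\tau=\beta n^{-1/2}\sum_ix_i$. Define the density

$$Q(y)=\int\frac{Q_0(y-a\mathbf 1)}{\pi(1+a^2)}\,da.$$

Shifting $y^0$ by $a\mathbf 1$ with $|a|\le1/n$ moves $u$ and $z$ by at most $Kn^{-1/2}$. By (A.8), this changes $\ln Q_0$ by at most $K\Delta^{-12}(1+n^{-1/2}\|d\|)$. Restricting the integral to $|a-\tau|\le1/n$ thus gives, for fixed $\beta$,

$$E_*\ln Q(y)\ge E_*\ln Q_0(y^0)-O(\ln n).$$

The matrix determinant lemma gives $|\det J_{\beta G}/\det J_B|\le1+\sqrt n\,\|J_B^{-1}\|$. By (A.2), the logarithm of the right-hand side has expectation $O(\ln n)$. Finally, with $U=\operatorname{diag}(1/x_i-\gamma)_{i\in S}$, Schur's formula gives

$$\det DF_{\beta G}(v)=\det D\Phi(v_V)\,\frac{\det(U+\Gamma)}{\det U}\prod_{i\in S}\phi'(v_i).$$

Use (A.3) conditionally on $\mathcal R$. By Gibbs' inequality, replacing $p_y$ by $Q$ gives a lower bound on the expected entropy. Together with (A.4), this yields

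$$\mathcal H\ge T_1+T_2+T_3+T_4-n\exp(-\beta^{-6}/3)-O(\ln n),\tag{A.11}$$

where

$$T_1=E_*[\Psi(u)-\Psi(v_V)],\qquad T_2=E_*\ln\Big|\frac{\det(U+\Gamma)}{\det U}\Big|,\qquad T_3=E_*\sum_{i\in S}\ln\frac{k_i(z_i)}{k_i(\phi(v_i))},$$

$$T_4=E_*\sum_{i\in S}\Xi_i,\qquad\Xi_i=\ln\frac{k_i(\phi(v_i))\,|\phi'(v_i)|}{\hat f_i(v_i)}.$$

*Step 6: the three error terms.* Since $E(d\mid\mathcal R,v_V)=0$, we have $E_*\langle\nabla\Psi(v_V),\xi\rangle=0$. Taylor's formula and (A.8)–(A.10) give $T_1\ge-K\Delta^2pn$.

The function $\lambda\mapsto\frac12\ln(\lambda^2+\Delta^4)$ is $\Delta^{-2}$-Lipschitz. It exceeds $\ln|\lambda|$ by a non-negative function with integral $\pi\Delta^2$. Apply (T3) to $U+\Gamma$, conditioning on $G$, $S$ and all variables at the nodes of $V$. Then compare the eigenvalues of $U+\Gamma$ and $U$ by the Hoffman–Wielandt inequality. As $\sqrt p=\Delta^{15}$,

$$T_2\ge-K\Delta^2pn-\Delta^{-2}E_*\big(|S|^{1/2}\|\Gamma\|_F\big)\ge-K\Delta^2pn.$$

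By (A.9) and (A.10),

$$T_3\ge-\Delta^{-12}\sqrt{2pn}\;E_*\|z-\phi(v_S)\|\ge-K\Delta^3pn.$$

*Step 7: the gain from the fold.* Let $w$ satisfy $\phi(w)=\phi(v_i)$. Since $|\phi''|\le1$, the interval $[w-r,w+r]$ contributes at least

$$\frac{1-e^{-1/r}}{|\phi'(w)|+r}\ \min_{[w-r,w+r]}\hat f_i\tag{A.12}$$

to $k_i(\phi(v_i))$. Within distance $4\Delta$ of $v_i$,

$$|(\ln\hat f_i)'|\le b_i:=K(1+x_i)+(|N_i'|+4)/\Delta.$$

Taking $w=v_i$ gives

$$\Xi_i\ge-\sqrt{r/|\phi'(v_i)|}-rb_i-2e^{-1/r}.$$

On $S$ we have $|\phi'(v_i)|\ge\frac12|1/x_i-\gamma|$. By the bounds in Step 1, the negative part of $\Xi_i$ has conditional mean at most $K\Delta^2$.

Define $v^*$ by $X(v^*)=1/\gamma$. Then $\phi'(v^*)=0$, $|\phi''(v^*)|\ge1/K$, and $\phi'''$ is bounded. Consider the event

$$\Delta/2\le|v_i-v^*|\le\Delta,\qquad|N_i'|\le1.$$

By (A.6), such values of $v_i$ force $i\in S$, and the unconditional density of $v_i$ there is at least $p/K$. The event therefore has probability at least $\Delta/K$ given $i\in S$.

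On this event, $\phi(w)=\phi(v_i)$ has a second solution on the other side of $v^*$. As $\beta\to0$, it satisfies

$$\Delta/2\le|w-v_i|\le3\Delta,\qquad|\phi'(w)|=(1+o(1))|\phi'(v_i)|,\qquad r=o(|\phi'(v_i)|).$$

Also $b_i\le6/\Delta$, so $\hat f_i\ge e^{-24}\hat f_i(v_i)$ on $[w-r,w+r]$. Adding the two disjoint contributions (A.12) gives $\Xi_i\ge\ln(1+e^{-24}-o(1))$. Hence, for large $n$,

$$T_4\ge(\Delta/K-K\Delta^2)\,pn.$$

For small $\beta$, the term $\Delta pn/K$ dominates all others in (A.11). Thus $\liminf_n\mathcal H/n\ge p\Delta^2\ge\exp(-C\beta^{-4})$. ∎

*Proof of Theorem 2.1.* Lemmas A.1 and A.2 give $\liminf_n\mathcal M\ge\exp(-C\beta^{-4})$. Let $x^\circ$ be a conditionally independent copy of $x$ given $y$, $G$ and the signs. The vector $\ln h+2\ln x$ is observed, so $E\|\ln x-\ln x^\circ\|_n^2\le R_{n,t}/2$. Moreover,

$$|x_i-x_i^\circ|\le(x_i+x_i^\circ)\min(1,|\ln x_i-\ln x_i^\circ|).$$

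The Cauchy–Schwarz inequality gives $\mathcal M\le C(R_{n,t}+R_{n,t}^{1/2})$. The claim follows after enlarging $C$. ∎

*Proof of Proposition 2.3.* As in (A.3), $l_T/l_T^*$ is the conditional probability of the true innovations given the data. Thus $E\ln(l_T^*/l_T)$ is their conditional entropy. This is at least the entropy of $\varepsilon_T$ given the data and $\varepsilon_1,\dots,\varepsilon_{T-1}$, which is at least $\mathcal H$. Now apply Lemma A.2. ∎

### A.3 Proof of Theorem 2.2

Let $\varphi_\nu$ denote the centred normal density with variance $\nu$.

**Lemma A.3.** *Let $f$ be a non-increasing log-concave probability density on $(0,\infty)$. For $c\ge0$, put $\psi(x)=f(x)^{1/2}(x^{-2}+c^2)^{1/4}$. Then, for every $\nu>0$,*

$$\Lambda(\nu):=\iint\psi(x)\psi(\tilde x)\,\varphi_\nu(\ln x-\ln\tilde x)\,e^{-c^2(x-\tilde x)^2/(2\nu)}\,dx\,d\tilde x<1.$$

*Proof.* If $c=0$, let $\bar f$ be the density of $\ln x$. By the Cauchy–Schwarz inequality,

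$$\Lambda(\nu)=\iint\varphi_\nu(z)\sqrt{\bar f(l)\bar f(l+z)}\,dl\,dz<1.$$

If $c>0$, rescaling $x$ reduces the claim to $c=1$. Substitute

$$x=m\sigma e^{u},\qquad\tilde x=m\sigma e^{-u},\qquad\sigma=\frac u{\sinh u},\qquad z=2u\sqrt{1+m^2}.$$

Here $m$ is the logarithmic mean of $x$ and $\tilde x$. We have $x-\tilde x=2mu$ and $dx\,d\tilde x=2m\sigma^2\,dm\,du$. Also, $(1+x^2)(1+\tilde x^2)=(1+m^2\sigma^2)^2+4m^2u^2$. Since $(x+\tilde x)/2=mu\coth u\ge m$, the assumptions on $f$ give $\sqrt{f(x)f(\tilde x)}\le f(m)$. Therefore

$$\Lambda(\nu)\le\int\varphi_\nu(z)\int_0^\infty f(m)\,\Omega\,dm\,dz,\qquad\Omega^4=\sigma^4\,\frac{(1+m^2\sigma^2)^2+4m^2u^2}{(1+m^2)^2}.$$

Put $s=\sigma^2$, $\tau=1-s$, $a=m^2/(1+m^2)$ and $b=12a(1-a)$. The inequality $\sinh^2u\ge u^2+u^4/3$ gives $u^2\le3\tau/s$. Hence

$$\Omega^4\le s^2(1-a\tau)^2+bs\tau\le1+\tau P(s),\qquad P(s)=-1+(b-1)s-a(2-a)s^2.$$

If $m\le3/10$, then $b\le1$ and $P\le-1$. In general, $P(0)=-1$, and at a critical point $s\in(0,1)$ we have $P(s)=-1+a(2-a)s^2\le0$. Finally, $P(1)=-2+10a-11a^2$ is at most $3/11$, and it is negative unless $1/2\le m\le3/2$. Thus

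$$\Omega-1\le\frac{\Omega^4-1}4\le\frac\tau4\Big(\frac3{11}1_{[1/2,\,3/2]}(m)-1_{(0,\,3/10]}(m)\Big).$$

For fixed $z\ne0$, $|u|$ decreases in $m$. So $f(m)\tau$ is non-increasing in $m$, and it is positive near zero. Since $3/11<3/10$, we get $\int f(m)(\Omega-1)\,dm<0$ for every $z\neq0$. ∎

Fill the diagonal of $A$ with auxiliary independent Bernoulli variables of mean $q$, and call the result $A^+$. Put

$$G=\frac{A^+-q\mathbf 1\mathbf 1^\top}{\sqrt{nq(1-q)}},\qquad F=F_{\beta G}.$$

The entries of $G$ are independent and centred, with variance $1/n$. By (T1), $\|G\|\le3$ whp. From now on, constants may depend on $\beta$ and $f_\varepsilon$. Define

$$w_\kappa=(L'^2+\kappa\beta^2X'^2)^{1/2},\qquad\ell=\max_{\kappa\ge0}\{E\ln w_\kappa(v_1)-\kappa/2\}.$$

**Lemma A.4.** *For every $\zeta>0$ there is $\omega>0$ such that, whp, $u=v$ satisfies*

$$\det\big(\omega^2I+DF(u)^\top DF(u)\big)\le e^{2n(\ell+\zeta)}.\tag{A.13}$$

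*Proof.* Let $M=DF(v)=\operatorname{diag}(L')+\beta G\operatorname{diag}(X')$. By the Cauchy–Binet formula, the determinant equals

$$\sum_{|\mathcal I|=|\mathcal J|}\omega^{2(n-|\mathcal J|)}(\det M_{\mathcal I\mathcal J})^2.$$

Expand $\det M_{\mathcal I\mathcal J}$ according to the set $S\subset\mathcal I\cap\mathcal J$ on which the factors $L'$ are chosen. Distinct minors of $G$ are orthogonal in mean square, and a minor of order $k$ has second moment $k!/n^k$.

Given $S$ and $\mathcal J$, put $k=|\mathcal J\setminus S|$ and $j=n-|\mathcal J|$. There are $\binom{k+j}j\le\omega^{-j}(1+\omega)^n$ choices of $\mathcal I$. Using $k!/n^k=\int_0^\infty ne^{-n\kappa}\kappa^k\,d\kappa$, we obtain

$$E[\det(\omega^2I+M^\top M)\mid v]\le(1+\omega)^n\int_0^\infty ne^{n\chi_n(\kappa)}\,d\kappa,$$

where $\chi_n(\kappa)=n^{-1}\sum_i\ln(w_\kappa^2(v_i)+\omega)-\kappa$.

For $\kappa\ge2$ we have $\chi_n'\le-1/2$, so the integral is at most $(2n+2)\exp(n\max_{[0,2]}\chi_n)$. On $[0,2]$, $\chi_n$ converges uniformly in probability to a limit bounded by $2\ell+\omega E(1+x_1)^2$. Choose $\omega$ small and apply Markov's inequality. ∎

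**Lemma A.5.** *Let $C_0=1+Ev_1^4$. For every $\epsilon>0$ there are $\eta>0$ and compact sets $\mathcal C\subset\{u:\sum u_i^4\le C_0n\}$, determined by $G$ and the signs, with the following property. Whp, $v\in\mathcal C$, and every $u\in\mathcal C$ with $\|F(u)-F(v)\|_n\le\eta^2$ satisfies $\|u-v\|_n\le\epsilon$.*

*Proof.* *Step 1: constants.* There is $\delta>0$ such that any two vectors with $\sum u_i^4,\sum v_i^4\le C_0n$ and $\|u-v\|_n>\epsilon$ satisfy $\|X(u)-X(v)\|_n\ge2\delta$. Indeed, the coordinates with $\max(|u_i|,|v_i|)>a$ contribute at most $8C_0/a^2$ to $\|u-v\|_n^2$, and $X'$ is bounded away from zero on $[-a,a]$.

Let $\kappa$ attain the maximum defining $\ell$, and write $w=w_\kappa$. The function $\ln w$ is Lipschitz. Apply Lemma A.3 with $c^2=\kappa\beta^2$ to the two conditional densities of $x_1$ given its sign. By continuity in $\nu$, both integrals are bounded by some $\bar\Lambda<1$ on the interval

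$$\mathcal V=[\beta^2\delta^2,\ 2+9\beta^2C_0^{1/2}].$$

Choose $\zeta>0$ with $e^{6\zeta}\bar\Lambda<1$, and take $\omega$ from Lemma A.4.

For $j=1,2$, let $\mathcal T_j$ be the set of $u$ such that

$$\sum_i u_i^4\le j^4C_0n,\qquad\Big|\frac1n\sum_i\ln f_i(u_i)-E\ln f_1(v_1)\Big|\le j\zeta,\qquad\Big|\frac1n\sum_i\ln w(u_i)-E\ln w(v_1)\Big|\le j\zeta.$$

Let $\mathcal C$ consist of the points of $\mathcal T_1$ that satisfy (A.13). Then $v\in\mathcal C$ whp. For $\eta\le1$, define

$$Z=1\{v\in\mathcal T_1\}\int_{\mathcal T_2}1\{\|X(u)-X(v)\|_n\ge\delta\}\prod_i\varphi_{\eta^2}(F_i(u)-F_i(v))\,du.$$

*Step 2: a distant approximate root makes $Z$ large.* Suppose that $\|G\|\le3$, that $v\in\mathcal C$, and that some $u^0\in\mathcal C$ violates the conclusion. Put $M=DF(u^0)$, and let $\xi$ be centred normal with covariance $\eta^2(\omega^2I+M^\top M)^{-1}$. By Markov's inequality, with probability at least $1/2$,

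$$\|M\xi\|_n\le2\eta,\qquad n^{-1}\sum_i\xi_i^4\le(2\eta/\omega)^4.$$

Consider such $\xi$, and take $\eta$ sufficiently small, independently of $n$. Then $u^0+\xi$ lies in the domain of integration. Moreover,

$$\|F(u^0+\xi)-F(v)-M\xi\|_n\le\eta^2+C\eta^2/\omega^2,$$

and hence $\|F(u^0+\xi)-F(v)\|_n^2\le\|M\xi\|_n^2+2\zeta\eta^2$. The integrand at $u^0+\xi$, divided by the density of $\xi$, is therefore at least $e^{-n\zeta}\det(\omega^2I+M^\top M)^{-1/2}$. By (A.13),

$$Z\ge\tfrac12e^{-n(\ell+2\zeta)}.\tag{A.14}$$

We now fix such an $\eta$.

*Step 3: the mean of $Z$ is small.* Fix the signs, $v\in\mathcal T_1$, and $u$ in the domain of integration. Put

$$d=X(u)-X(v),\qquad z=L(u)-L(v),\qquad\nu=\eta^2+\beta^2\|d\|_n^2\in\mathcal V.$$

The variables $(Gd)_i$ are independent and centred, with variance $\|d\|_n^2$. They also satisfy $\sum_jE|G_{ij}d_j|^3\le C/\sqrt{nq}$. Lindeberg's replacement argument gives

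$$E\varphi_{\eta^2}(z_i+\beta(Gd)_i)\le\varphi_\nu(z_i)+\epsilon_n,$$

where $\epsilon_n\to0$ uniformly in $u$, $v$ and $i$. For every $a\ge1$ and large $n$,

$$\ln\big(1+\epsilon_n/\varphi_\nu(z_i)\big)\le C\epsilon_ne^{Ca^2}+Cz_i^4/a^2.$$

Since $\sum z_i^4\le81C_0n$, the mean of the integrand over $G$ is at most $e^{o(n)}\prod_i\varphi_\nu(z_i)$. Rounding $\nu$ up to a multiple $\bar\nu\in\mathcal V$ of $1/n$ costs only a bounded factor.

As $\bar\nu\ge\beta^2\|d\|_n^2$, we have

$$1\le e^{n\kappa/2}\prod_ie^{-\kappa\beta^2d_i^2/(2\bar\nu)}.$$

As $v\in\mathcal T_1$ and $u\in\mathcal T_2$, we also have

$$1\le e^{3n\zeta-nE\ln w(v_1)}\prod_i\Big(\frac{f_i(u_i)w(u_i)w(v_i)}{f_i(v_i)}\Big)^{1/2}.$$

Multiply the bound by these two factors and by the density $\prod_if_i(v_i)$. Sum over the $O(n)$ possible values of $\bar\nu$, and extend the integration to all $(u,v)$. The integral then factorises. Under the substitution $x=X(u_i)$, $\tilde x=X(v_i)$, each factor is the integral in Lemma A.3. Hence

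$$EZ\le e^{o(n)}\,e^{n(3\zeta-\ell)}\,\bar\Lambda^n.$$

By Markov's inequality, (A.14) has probability at most $2e^{o(n)}(e^{5\zeta}\bar\Lambda)^n$, which tends to zero. ∎

*Proof of Theorem 2.2.* We show by induction on $t$ that the vector $v$ of period $t$ can be estimated with vanishing mean squared error per node. Since $L$ and $X$ are 1-Lipschitz, the same then holds for $g(\varepsilon_t)$ and for $\ln h_t=\ln Y_t^2-\ln\varepsilon_t^2$. By (2.1),

$$(I-\lambda_0W_2)\ln Y_t^2-\alpha_1-\rho_1g(\varepsilon_{t-1})-\lambda_1\ln h_{t-1}=\ln\varepsilon_t^2-\lambda_0W_2\ln\varepsilon_t^2+\rho_0W_1(x-\mu\mathbf 1).$$

All errors below are measured in $\|\cdot\|_n$. The left-hand side is known up to $o_P(1)$ by the induction hypothesis, and exactly for $t=1$. By condition b), $W_2\ln\varepsilon_t^2$ differs from its known mean given $A$ by $o_P(1)$.

By (2.2), $\rho_0W_1/2$ is the sum of $\beta G$, a multiple of $\mathbf 1\mathbf 1^\top$, and a diagonal matrix of norm $o(1)$. Row-standardising $W_1$ changes the spillover term by $o_P(1)$, because this term is $O_P(1)$ and all row sums of $A$ are $(1+o(1))nq$ whp.

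Thus $F(v)$ is known up to a multiple of $\mathbf 1$ and an error $o_P(1)$. The average of its entries is $E\ln x_1+o_P(1)$, which determines that multiple. We obtain an observable vector $\hat y$ with $\|\hat y-F(v)\|_n=o_P(1)$.

Given $\epsilon>0$, let $\hat v$ minimise $\|F(u)-\hat y\|_n$ over the set $\mathcal C$ of Lemma A.5, with $\hat v=0$ if $\mathcal C$ is empty. Whp,

$$\|F(\hat v)-F(v)\|_n\le2\|\hat y-F(v)\|_n\le\eta^2,$$

and so $\|\hat v-v\|_n\le\epsilon$. The variables $\|\hat v-v\|_n^2$ have bounded second moments. Hence $\limsup_nE\|\hat v-v\|_n^2\le\epsilon^2$.

The auxiliary diagonal of $G$ is independent of the model, so the conditional expectation $E(v\mid A,Y_1,\dots,Y_t)$ performs at least as well as $\hat v$. Since $\epsilon$ was arbitrary, the induction is complete. ∎
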